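\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs,natbib}
\usepackage[left=3cm,right=3cm,top=2cm,bottom=2cm,includeheadfoot]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{condition}[definition]{Condition}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\si}{\sigma}
\newcommand{\de}{\delta}
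\newcommand{\De}{\Delta}
\newcommand{\Dn}{\Delta_n}
\newcommand{\Di}{\Delta_i^n}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Is the jump beta random or merely time-varying?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The common jumps of two processes $Y$ and $Z$ can fail to be proportional for two reasons: the coefficient may move over time, or each jump may have a random coefficient of its own. The model $\De Y_t=(\be_{t-}+\eta_t)\De Z_t$ contains both effects, and only the first can be hedged. We determine when $n$ equidistant observations on $[0,1]$ can tell them apart. With finitely many jumps this is impossible. With infinitely many jumps the variance $\si_\eta^2$ of $\eta$ can be estimated consistently for every c\`adl\`ag $\be$. The main result is the minimax detection boundary for $\si_\eta$ over a nonparametric class in which $\be$ is an unknown It\^o semimartingale and $Z$ has jump activity $\al\in(0,2)$. It equals $n^{-\al/(2+2\al)}$ for $\al\le1$ and $n^{-3\al/(8+4\al)}$ for $\al\ge1$, without logarithmic factors. One statistic without tuning parameters attains it for all $\al$, in the presence of correlated Brownian parts, stochastic volatility, stochastic jump intensity and idiosyncratic jumps.
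\end{abstract}

\medskip
\textit{Keywords and Phrases:} Detection boundary, high-frequency data, jump activity, jump regression, random coefficient, time-varying beta

\smallskip
\textit{AMS Subject Classification:} 62G10, 62M07, 62C20

\section{Introduction}

A regression of a price $Y$ on a risk factor $Z$ is commonly written as
\begin{equation}\label{old}
Y_t=Y_0+\int_0^t\be_{s-}\,dZ_s+X_t,
\end{equation}
where the residual $X$ has no jumps in common with $Z$. For continuous processes the high-frequency theory goes back to \cite{bns} and \cite{mz}, and \cite{rtt} test whether $\be$ is constant. Jumps enter in \cite{tb}, with a beta of their own, and in \cite{akx}, where the betas change over time. At a jump time of $Z$, equation \eqref{old} says that $\De Y_t=\be_{t-}\De Z_t$. For a constant $\be$ this relation is the subject of \cite{ltt}, who give an efficient estimator and a specification test.

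Recently \cite{vy} objected that jumps should not be expected to be exactly proportional. They propose $\De Y_t=(\be+\eta_t)\De Z_t$ with a constant $\be$ and centred i.i.d.\ errors $\eta_t$. They estimate $\be$ by an average of ratios of increments, and they prove central limit theorems for a stable subordinator $Z$ on a fixed interval and for a jump diffusion $Z$ on a long one.

So there are two explanations when the ratios $\De Y_t/\De Z_t$ vary, and their consequences are very different. Under \eqref{old} the coefficient is determined before the jump, and a short position of $\be_{t-}$ units of $Z$ removes every common jump. With a random coefficient no trading strategy does this. A test whose null hypothesis is a constant $\be$ cannot decide the matter, since both explanations belong to its alternative. In discrete time the distinction between purely random coefficients \citep{hh} and persistent ones is a classical theme of the literature on betas; see \cite{clr}. For jumps we are not aware of any result.

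We therefore consider
\begin{equation}\label{new}
\De Y_t=(\be_{t-}+\eta_t)\De Z_t+\De X_t
\end{equation}
with an unknown process $\be$, and we ask whether the variance $\si_\eta^2$ of the errors is zero. This is a test of \eqref{old} itself. If $Z$ has finitely many jumps on bounded intervals, then \eqref{new} turns out to be a special case of \eqref{old}, however long one observes. If $Z$ has infinitely many jumps on $[0,1]$, then $\si^2_\eta$ is identified on that interval. Our main result says how small $\si_\eta$ may be. For a semimartingale $\be$, jump activity $\al$ and $n$ observations, the detection boundary is
\begin{equation}\label{rate}
\eps_n=\begin{cases} n^{-\frac{\al}{2+2\al}}, & 0<\al\le 1,\\[2pt] n^{-\frac{3\al}{8+4\al}}, & 1\le\al<2.\end{cases}
\end{equation}
The two regimes have different mechanisms. For jumps of finite variation a bounded number of pairs of jumps, which happen to be both large and close in time, suffices for the optimal rate. For $\al>1$ one does better with the serial correlation of a growing number of ordinary jumps.

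Both tools have predecessors. Successive differences were used for variance estimation by \cite{vn}. Close pairs of design points are exploited by \cite{msw} and \cite{sgwh}; the latter prove minimax rates for the error variance in regression with a H\"older mean and a random design. Detecting additive noise by a first order autocovariance is due to \cite{roll}; see also \cite{ax}. In our problem the design points are latent jump times which may depend on $\be$, and each coefficient is measured with a Brownian error of unknown variance. For $\al>1$ this error is of larger order than the effect we look for. The lower bound needs a different construction, in which the volatility of $\be$ rises briefly after each visible jump.

Section \ref{sec:set} introduces the model, Section \ref{sec:res} contains the statistics and the results, and the proofs are in Section \ref{sec:proof}.

\section{Setting}\label{sec:set}

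Let $(\Omega,\F,(\F_t)_{t\ge0},\P)$ be a stochastic basis carrying a bivariate Brownian motion $W$ and an integer-valued random measure $\mu$ with compensator $\nu(dt,dz,de)=dt\,F_t(dz)\,G(de)$. Here $F_t$ is predictable and $G$ is a probability distribution. The atoms of $\mu$ are written $(t,\De Z_t,\eta_t)$, so each jump has a mark $\eta_t$ with law $G$, independent of its size and of the past. We put
\begin{align}
Z_t&=Z_0+\int_0^ta'_s\,ds+\int_0^t\si'_s\,dW_s+\int_0^t\!\!\int z\,(\mu-\nu)(ds,dz,de),\nonumber\\
Y_t&=Y_0+\int_0^t\be_{s-}\,dZ_s+X_t+H_t,\label{model}\\
X_t&=\int_0^t\si_s\,dW_s+J_t,\qquad H_t=\int_0^t\!\!\int ez\,(\mu-\nu)(ds,dz,de).\nonumber
\end{align}
The coefficients are progressively measurable, and $\si,\si'$ are row vectors. The jumps obey \eqref{new}, and $\si_\eta=0$ gives \eqref{old}. The data are $(Y_{i\Dn},Z_{i\Dn})$, $0\le i\le n$, with $\Dn=1/n$.

Fix $L\ge1$. We say that an adapted c\`adl\`ag process has \emph{variation rate at most $L$} if it starts at zero, its jumps are bounded by $L$, and its variation process has an $L$-Lipschitz compensator. Examples are a bounded drift and summable jumps with bounded characteristics. The first condition is in force throughout.

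\begin{condition}\label{cA}
\begin{itemize}
\item[(i)] $|a'_t|$, $|\si'_t|$, $|\si_t|$ and $\int z^2F_t(dz)$ are bounded by $L$.
\item[(ii)] $G$ has mean zero and variance $\si_\eta^2\le L$.
\item[(iii)] $J$ has variation rate at most $L$ and no jumps in common with $Z$. The process $\be$ is adapted and c\`adl\`ag.
\end{itemize}
\end{condition}

For rates we need to know how many jumps there are and how fast the coefficients move. Let $0<\al<2$.

\begin{condition}\label{cB}
\begin{itemize}
\item[(i)] $F_t(dz)\le L|z|^{-1-\al}dz$, and $F_t(|z|>v)\ge v^{-\al}/L$ for $0<v\le1/L$.
\item[(ii)] For all $s\le t$, all $v>0$ and both signs,
\begin{gather*}
\E\big[|\si_t-\si_s|^2\,\big|\,\F_s\big]\le L(t-s),\\
\E\big[|F_t(\pm z>v)-F_s(\pm z>v)|\,\big|\,\F_s\big]\le L\sqrt{t-s}\;v^{-\al}.
\end{gather*}
\item[(iii)] $\be=\be_0+M+D$ with $\E[\be_0^2]\le L$. Here $M$ is a square integrable martingale with $M_0=0$, with $L$-Lipschitz $\langle M\rangle$ and without jumps in common with $Z$, and $D$ has variation rate at most $L$.
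\item[(iv)] $\int e^8\,G(de)\le L\si_\eta^8$.
\end{itemize}
\end{condition}

Let $\cM=\cM(\al,L)$ be the class of all models satisfying both conditions. The hypothesis $\cM_0$ consists of those with $\si_\eta=0$, and the alternative $\cM_1(h)$ of those with $\si_\eta\ge h$.

\begin{remark}
\begin{itemize}
\item[(i)] The Brownian parts of $X$ and $Z$ may be correlated, so the diffusive beta need not equal $\be$. Either part may vanish. The processes $\be$, $\si$, $\si'$ and $F$ may depend on $W$, on $Z$ and on each other, and $\be$ may jump together with $Z$ through $D$.
\item[(ii)] The number $\al$ is the activity index of \cite{aj}. We need neither symmetry of $F_t$ nor convergence of $v^\al F_t(|z|>v)$ as $v\to0$. The conditions on $F$ hold for the integral of a volatility against a tempered stable process, if this volatility is an It\^o semimartingale with bounded characteristics which stays between two positive constants.
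\item[(iii)] The bounds are global because the results are uniform over $\cM$. Condition \ref{cB}(iv) makes $\si_\eta$ the typical size of $\eta$.
\end{itemize}
\end{remark}

\section{Main results}\label{sec:res}

With $\Di U=U_{i\Dn}-U_{(i-1)\Dn}$, all our statistics are built from
\[
\rho_i=\frac{\Di Y}{\Di Z},\qquad r_i=\frac{\Dn}{(\Di Z)^2},
\]
where $\rho_i=0$ and $r_i=\infty$ if $\Di Z=0$. If the $i$th increment is dominated by one jump, then $\rho_i$ measures the coefficient of this jump with an error variance of order $r_i$. We select such increments by thresholding, as in \cite{man} and \cite{vy}. For $u>0$, let $i_1<\dots<i_P$ be the indices $i\le n-1$ with $|\Di Z|>u$, and write $P=P_n(u)$ for their number. A statistic is set to zero whenever it is undefined.

\subsection{Finitely and infinitely many jumps}

In this subsection the marks are \emph{exogenous}, as in \cite{vy}: given all other ingredients of the model, they are i.i.d.\ with law $G$.

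\begin{theorem}\label{thm0}
Assume Condition \ref{cA} and exogenous marks.
\begin{itemize}
\item[(i)] Let $u=\Dn^\varpi$ with $0<\varpi<\frac14$. On the set where $Z$ has infinitely many jumps in $[0,1]$,
\[
\frac1{2P}\sum_{k=2}^P(\rho_{i_k}-\rho_{i_{k-1}})^2\stackrel{\P}{\longrightarrow}\si_\eta^2 .
\]
\item[(ii)] Suppose that $Z$ almost surely has finitely many jumps on bounded intervals. Then the same pair $(Y,Z)$ satisfies \eqref{old} on $[0,\infty)$, with a beta that differs from $\be$ by a step process, and for a filtration in which $Z$ has unchanged characteristics. If $\eta$ and $F_t(\R)$ are bounded, the new representation satisfies Condition \ref{cA} with $\si_\eta=0$ and a larger $L$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (ii) is elementary: the mark of the next jump can be drawn in advance. It applies to the infinite horizon model of \cite{vy}. For finite activity, evidence in favour of a random coefficient must therefore come from restrictions on the jumps of $\be$. Part (i) needs no such restriction and no assumption on the shape of $F_t$.
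\end{remark}

\subsection{The detection boundary}

We combine two statistics. The first one is a corrected autocovariance,
\[
V_n(u)=\frac1P\sum_{k=2}^{P-1}(\rho_{i_k}-\rho_{i_{k-1}})(\rho_{i_k}-\rho_{i_{k+1}})
-\frac1P\sum_{k=1}^P\left(\frac{\De_{i_k+1}^nY-\rho_{i_k}\De^n_{i_k+1}Z}{\De^n_{i_k}Z}\right)^2 .
\]
In the first sum the martingale increments of $\be$ average out. What remains is $\si^2_\eta$ plus the variance of the Brownian error in $\rho_{i_k}$, and the second sum removes the latter with the help of the next increment. The threshold is chosen by the data:
\[
\hat u_n=\max\big\{u\in\{1,\tfrac12,\tfrac14,\dots\}:P_n(u)\ge nu^2\big\},\qquad V_n=V_n(\hat u_n).
\]
The second statistic looks for two large jumps close in time. Put $d_{ij}=(j-i)\Dn+r_i+r_j$ for $1\le i<j\le n$, and
\[
\hat d_n=\min_{i<j}d_{ij},\qquad S_n=\hat d_n^{-1/2}\max_{i<j}|\rho_i-\rho_j|\exp(-d_{ij}/\hat d_n).
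\]
The test statistic is
\[
T_n=\max\Big\{S_n,\;P_n(\hat u_n)^{3/4}\sqrt{\max(V_n,0)}\Big\}.
\]
It involves neither $\al$ nor $L$. The relevant deterministic scales are
\[
u_n=n^{-\frac1{2+\al}},\qquad p_n=u_n^\al=\frac{\Dn}{u_n^2},\qquad y_n=n^{-\frac\al{1+\al}},
\]
and \eqref{rate} reads $\eps_n=\min(y_n^{1/2},p_n^{3/4})$. The next two statements hold along every sequence of models in $\cM$, so $\si_\eta$ may depend on $n$. We write $\xi_n\asymp_\P b_n$ if $\xi_n/b_n$ and $b_n/\xi_n$ are both $O_\P(1)$.

\begin{lemma}\label{lemP}
\begin{itemize}
\item[(i)] $\hat u_n\asymp_\P u_n$ and $P_n(\hat u_n)\asymp_\P1/p_n$.
\item[(ii)] $\hat d_n\asymp_\P y_n$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm1}
\begin{itemize}
\item[(i)] $V_n-\si_\eta^2=O_\P\big(p_n^{3/2}+\si_\eta^2\,p_n^{1/4}\big)$.
\item[(ii)] If $\si_\eta=0$, then $S_n=O_\P(1)$. If $\si_\eta/\sqrt{y_n}\to\infty$, then $1/S_n=O_\P(\sqrt{y_n}/\si_\eta)$.
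\end{itemize}
\end{theorem}

We now come to the main result. The risk of a test $\psi$ with values in $[0,1]$ is
\[
\mathcal R(\psi,h)=\sup_{\cM_0}\E[\psi]+\sup_{\cM_1(h)}\E[1-\psi].
\]

\begin{theorem}\label{thm2}
Let $0<\al<2$, $0<h_n\le1$, and let $\eps_n$ be given by \eqref{rate}.
\begin{itemize}
\item[(i)] Let $c_n\to\infty$, arbitrarily slowly. If $h_n/(c_n\eps_n)\to\infty$, then for every $L$
\[
\mathcal R\big(\one_{\{T_n>c_n\}},h_n\big)\longrightarrow0 .
\]
\item[(ii)] If $h_n/\eps_n\to0$ and $L$ is large enough, depending on $\al$ only, then
\[
\inf_\psi\mathcal R(\psi,h_n)\longrightarrow1,
\]
where the infimum is over all tests based on the data. This remains true if the tests may use the entire path of $Z$.
\end{itemize}
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(i)] Whenever $h_n/\eps_n\to\infty$, the choice $c_n=\sqrt{h_n/\eps_n}$ is admissible. So the two parts match for all $\al$, including the critical value $\al=1$ where $\eps_n=n^{-1/4}$. A choice such as $c_n=\log\log n$ needs no knowledge of the model.
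\item[(ii)] The rates can be understood as follows. About $(ny)^{\al/2}$ jumps reveal their coefficient with an error variance below $y$, and $\be$ accumulates a variance of order $y$ in time $y$. The expected number of pairs of such jumps within distance $y$ is of order $y(ny)^\al$, which equals one at $y=y_n$. The \emph{typical} distance between such jumps equals $y$ at $y=p_n$. Averaging $1/p_n$ products of size $p_n$ then leaves an error of order $p_n^{3/2}$. We have $y_n<p_n^{3/2}$ exactly when $\al<1$.
\item[(iii)] The proof for $S_n$ does not use Condition \ref{cB}(ii). For $\al\le1$ the boundary is therefore the same if the volatility and the jump intensity have no regularity in time.
\item[(iv)] We determine the order of the boundary, but neither a sharp constant nor the limit law of $T_n$. We also make no claim for idiosyncratic jumps, or common jumps of $\be$ and $Z$, of infinite variation.
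\end{itemize}
\end{remark}

\section{Proofs}\label{sec:proof}

Positive constants $c,C$ may change from line to line. They do not depend on $n$, on $i$, or on the model within the class considered, and inequalities are meant for large $n$. We write $h=\si_\eta$ and $I_i=((i-1)\Dn,i\Dn]$. The symbols $\E_i,\P_i$ denote conditioning on $\F_{i\Dn}$, and $\be^n_i=\be_{(i-1)\Dn}$, $\si^n_i=\si_{(i-1)\Dn}$. If $h=0$, then $\eta/h$ and $H/h$ are read as zero.

\subsection{Estimates for a single increment}

Call an adapted c\`adl\`ag process $U$ \emph{tame} if $\E[(U_{T'}-U_T)^2|\F_T]\le C\de$ for all $\de\le1$ and all finite stopping times $T\le T'\le T+\de$. The processes $Z$, $\int\si\,dW$, $H/h$ and $M$ are tame. So is any process with variation rate at most $L$, because its variation $A$ satisfies
\[
(A_{T'}-A_T)^2\le2\int_{(T,T']}(A_{T'}-A_s)\,dA_s+L(A_{T'}-A_T).
\]
Thus $X$ is tame, and under Condition \ref{cB} so is $\be$.

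Let $u\le1$ be a deterministic threshold and put
\[
x=\Dn u^{-2},\qquad q=\Dn u^{-\al},
\]
with $\al=2$ if only Condition \ref{cA} is assumed. Then $\Dn\le q\le x$. We always require $x\le\Dn^\epsilon$ for some fixed $\epsilon>0$. Let $\tau_i$ be the first time in $I_i$ with $|\De Z|>u/8$, or $\infty$ if there is none, and let
\[
A_i=\{|\Di Z|>u\},\qquad B_i=\{\tau_i<\infty\}.
\]
On $B_i$ let $z_i$ and $\eta_i$ be the size and the mark of that jump, and let $R_i=\Di Z-z_i$. Outside $B_i$ put $\eta_i=0$.

\begin{lemma}\label{lem1}
\begin{itemize}
\item[(i)] Let $\Lambda\subset\{|z|>u/8\}$ satisfy $F_t(\Lambda)\le\bar F$ for a constant $\bar F$ and all $t$, and let $g\ge0$. Then
\[
\E_{i-1}\big[\Psi\,g(\eta_i)\one_{B_i\cap\{z_i\in\Lambda\}}\big]\le C\Dn\bar F\int g\,dG
\]
for $\Psi=|\Di W/\sqrt{\Dn}|^m$ with $0\le m\le8$, for $\Psi=(\Di U-\De U_{\tau_i})^2/\Dn$ with tame $U$, and for $\Psi=|\Di J|/\Dn$.
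\item[(ii)] $\P_{i-1}(B_i)\le Cq$ and $\P_{i-1}(A_i\setminus B_i)\le Cq^3$.
\item[(iii)] Under Condition \ref{cB}, if $3u\le1/L$, then
\[
\P_{i-1}\big(B_i,\ |\Di Z|>2u,\ \eta_i\in E\big)\ge cq\,G(E)
\]
for every Borel set $E$, which may depend measurably on $\F_{(i-1)\Dn}$.
\end{itemize}
\end{lemma}

\begin{proof}
For predictable $\xi\ge0$ the compensation formula gives
\begin{equation}\label{comp}
\E_{i-1}\big[\xi_{\tau_i}g(\eta_i)\one_{B_i\cap\{z_i\in\Lambda\}}\big]=\int g\,dG\;\E_{i-1}\int_{I_i}\xi_s\one_{\{s\le\tau_i\}}F_s(\Lambda)\,ds .
\end{equation}
In (i), split the increment in $\Psi$ into its parts strictly before and strictly after $\tau_i$, recalling that $W$ and $J$ do not jump at $\tau_i$. The first part is a predictable process evaluated at $\tau_i$, and \eqref{comp} applies. For the second, condition on $\F_{\tau_i}$ and then use \eqref{comp} with $\xi=1$.

The first claim of (ii) follows from (i). Outside $B_i$, the increment $\Di Z$ is the sum of three terms. The first is a drift of size at most $C\Dn/u\le u/8$. The second is a continuous martingale increment, which exceeds $u/8$ in modulus with probability at most $2e^{-c/x}\le q^3$. The third is the increment of a martingale with jumps bounded by $u/8$, whose bracket grows at rate at most $Cu^{2-\al}$. To exceed $3u/4$ in modulus it must move by $u/8$ three times in succession, since each such move ends at a distance of at most $u/4$. By Doob's inequality each move has conditional probability at most $Cq$.

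For (iii), \eqref{comp} shows that $B_i\cap\{|z_i|>3u,\eta_i\in E\}$ has probability at least $cq(1-Cq)G(E)$. By (i), the part of this event on which $|R_i|>u$ has probability at most $Cqx\,G(E)$.
\end{proof}

We record two consequences. If $U$ is tame and has no jumps in common with $Z$, then the Cauchy--Schwarz inequality, applied on $B_i$ and on $A_i\setminus B_i$, gives
\begin{equation}\label{noco}
\E_{i-1}\big[|\Di U|\one_{A_i}\big]\le Cq\sqrt{\Dn}.
\end{equation}
On $B_i$ we have $\Di H-\eta_i\Di Z=(\Di H-\De H_{\tau_i})-\eta_iR_i$, and so
\begin{equation}\label{Hb}
\E_{i-1}\big[(\Di H-\eta_i\Di Z)^2\one_{B_i}\big]\le Ch^2q\Dn .
\end{equation}
Finally, with $\Gamma_i=\int_{I_i}(\be_{s-}-\be^n_i)\,dZ_s$, we have on $A_i$
\begin{equation}\label{dec}
\rho_i=\be_i^n+\eta_i+\zeta_i,\qquad\zeta_i=\frac{\Di X+\Gamma_i+\Di H-\eta_i\Di Z}{\Di Z}.
\end{equation}
Under Condition \ref{cB} the process $\be$ is tame, whence $\E_{i-1}[\Gamma_i^2]\le C\Dn^2$. Together with \eqref{noco}, \eqref{Hb}, Lemma \ref{lem1}(ii) and $\Dn\le q$ this yields
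\begin{equation}\label{zeta}
\E_{i-1}\big[|\zeta_i|\one_{A_i}\big]\le Cq\sqrt x .
\end{equation}

\subsection{Proof of Theorem \ref{thm0}}

For (i) we may assume by stopping that $\be_-$ is bounded. Then $U=Y-J$ is tame. Since $nq^3=\Dn^{2-6\varpi}\to0$, with probability tending to one no event $A_i\setminus B_i$ with $i\le n$ occurs. On $A_i\cap B_i$,
\[
|\rho_i-\be_{\tau_i-}-\eta_i|\le u^{-1}\big(|\Di U-\De U_{\tau_i}|+(C+|\eta_i|)|R_i|+|\Di J|\big).
\]
Apply Lemma \ref{lem1}(i) to the squares of the first two terms and to the third term itself. We obtain
\[
\sum_{k=1}^P(\rho_{i_k}-\be_{\tau_{i_k}-}-\eta_{i_k})^2=O_\P\big(\Dn u^{-4}+(\Dn u^{-3})^2\big)=o_\P(1).
\]
Each fixed jump in $(0,1)$ is eventually selected, so $P\to\infty$ on the set in question. Given $Z$ the $\eta_{i_k}$ are i.i.d., so the mean of their squared successive differences tends to $2h^2$. A c\`adl\`ag path on $[0,1]$ is bounded, and for each $\de>0$ the number of its successive increments larger than $\de$ is bounded over all increasing sequences of times. Hence the mean of the squared successive differences of $\be_{\tau_{i_k}-}$ tends to zero. Minkowski's inequality concludes the proof.

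For (ii) let $N_t$ count the jumps of $Z$, and list the marks chronologically as $\eta^{(1)},\eta^{(2)},\dots$, adding independent copies if the list ends. This sequence is independent of the filtration generated by the other ingredients of the model. Adjoining it to that filtration at time zero leaves the characteristics of $Z$ unchanged. Put $Z^c_t=Z_t-\sum_{s\le t}\De Z_s$ and
\[
\widetilde\be_t=\be_t+\eta^{(N_t+1)},\qquad\widetilde X_t=X_t-\int_0^t\eta^{(N_{s-}+1)}\,dZ_s^c .
\]
As $G$ is centred, $H_t=\sum_{s\le t}\eta_s\De Z_s$, and therefore $Y=Y_0+\int\widetilde\be_-\,dZ+\widetilde X$. The processes $X$ and $\widetilde X$ have the same jumps. If $\eta$ and $F_t(\R)$ are bounded, their difference has bounded drift and volatility. \qed

\subsection{Proof of Lemma \ref{lemP}}

By Lemma \ref{lem1} we have $\P_{i-1}(A_i)\le Cq$, and also $\P_{i-1}(A_i)\ge cq$ if $3u\le1/L$. Hence $\E[P_n(u)]\le Cu^{-\al}$. If $u\to0$, Chebyshev's inequality for the compensated sum gives
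\begin{equation}\label{count}
\P\big(cu^{-\al}\le P_n(u)\le Cu^{-\al}\big)\longrightarrow1 .
\end{equation}
Markov's inequality shows $\P(P_n(u)\ge nu^2)\le C(u_n/u)^{2+\al}$. Summing over dyadic $u\ge Ku_n$ we get $\P(\hat u_n\ge Ku_n)\le CK^{-2-\al}$. For large $K$ and the dyadic $u\in(u_n/(2K),u_n/K]$ we have $cu^{-\al}\ge nu^2$, so $\P(\hat u_n\ge u)\to1$. Thus, with probability arbitrarily close to one, $\hat u_n$ is one of boundedly many deterministic values of order $u_n$. Now (i) follows from \eqref{count}.

For (ii), let $\Dn\le y\le2\sqrt{y_n}$ and use the threshold $u=\sqrt{\Dn/y}$. Then $x=y$ and $q=\Dn(ny)^{\al/2}$. Put $\cP(y)=\{(i,j):d_{ij}<y\}$. For a pair in $\cP(y)$ the event $A_i\cap A_j$ occurs and $j-i<ny$. So
\begin{equation}\label{pairs}
\E\,|\cP(y)|\le Cn^2yq^2=C(y/y_n)^{1+\al},
\end{equation}
and in particular $\P(\hat d_n<\de y_n)\le C\de^{1+\al}$. For the other direction we prove more than is needed here: if $y=Ky_n$ with a fixed $K\ge1$, then
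\begin{equation}\label{exist}
\P\big(\text{no }(i,j)\in\cP(y)\text{ has }|\eta_i-\eta_j|\ge h/2\big)\le\exp(-cK^{1+\al}).
\end{equation}
For any real $b$, the variable $(\eta-b)^2$ has mean $h^2+b^2$ and second moment at most $C(h^2+b^2)^2$. By the Paley--Zygmund inequality, $G(|e-b|\ge h/2)\ge c$. Split the indices into cells, each with two halves of $\ell=\lfloor ny/4\rfloor$ indices, and note that $\ell q\to0$. By Lemma \ref{lem1}(iii), given the past, the first half of a cell contains an $i$ with $|\Di Z|>2u$ with probability at least $c\ell q$. Take the first such $i$. With conditional probability at least $c\ell q$ the second half contains a $j$ with $|\De^n_jZ|>2u$ and $|\eta_j-\eta_i|\ge h/2$. Such a pair lies in $\cP(y)$. There are at least $1/y$ cells, and $(\ell q)^2/y\ge cK^{1+\al}$. This proves \eqref{exist}. \qed

\subsection{Proof of Theorem \ref{thm1}(i)}

By the preceding proof it suffices to treat $V_n(u)$ for a deterministic $u\asymp u_n$. Put
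\[
p=u^\al,\qquad s^2=p+h^2,\qquad b_n=s^2/\sqrt p .
\]
Then $x\asymp p\asymp p_n$, $q\asymp u^2$ and $\sqrt{\Dn}\le Cp$. Each of $\sqrt p$, $s$ and $s^2$ is at most $b_n$. We will show that
\begin{equation}\label{goal}
P\,(V_n(u)-h^2)=O_\P\big(b_n+hp^{-1/8}\big).
\end{equation}
This gives the claim, by \eqref{count} and $hp^{7/8}\le p^{3/2}+h^2p^{1/4}$. On $A_i$ define
\[
\kappa_i=\eta_i+\frac{\si_i^n\Di W}{\Di Z},\qquad w_i=\frac{|\si^n_i|^2\Dn}{(\Di Z)^2}\le Cp .
\]
The following lemma, proved below, controls the effect of the selection on the moments of $\kappa_i$.

\begin{lemma}\label{lem2}
We have $\E_{i-1}[\kappa_i^4\one_{A_i}]\le Cqs^4$ and
\[
\big|\E_{i-1}[\kappa_i\one_{A_i}]\big|\le Cqs\sqrt p,\qquad
\big|\E_{i-1}[(\kappa_i^2-w_i-h^2)\one_{A_i}]\big|\le Cqs^2\sqrt p .
\]
\end{lemma}

\textit{Step 1: The selected times.} Continue the sequence $i_k$ beyond $n-1$, and let $t_k=i_k\Dn$ and $\G_k=\F_{t_k}$. Let $\G_k^-$ be generated by the sets $E\cap\{i_k=i\}$ with $E\in\F_{(i-1)\Dn}$. Then $\G_{k-1}\subset\G^-_k\subset\G_k$. As $\{i_k=i\}$ is the intersection of $A_i$ with a set in $\F_{(i-1)\Dn}$, any integrable variables $\xi_i$ satisfy
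\begin{equation}\label{sel}
\E[\xi_{i_k}|\G_k^-]=\frac{\E_{i-1}[\xi_i\one_{A_i}]}{\P_{i-1}(A_i)}\quad\text{on }\{i_k=i\}.
\end{equation}
The denominator is at least $cq$, which also gives $\E[t_{k+1}-t_k|\G_k]\le Cp$.

By \eqref{count} we may suppose $P\le C/p$. By Doob's inequality, martingale differences with second moments at most $Cs^4$ then have a sum of order $O_\P(b_n)$ up to any random index below $P$. As $nq^3\to0$, we may also suppose that no $A_i\setminus B_i$ with $i\le n$ occurs.

Write $\nabla\xi_k=\xi_k-\xi_{k-1}$, and let $\|\cdot\|$ be the Euclidean norm over $k\le P$. Define
\[
\bar\kappa_k=\E[\kappa_{i_k}|\G^-_k],\quad\tilde\kappa_k=\kappa_{i_k}-\bar\kappa_k,\quad g_k=M_{t_k}+\tilde\kappa_k,\quad \bar D_k=D_{t_k-\Dn}.
\]
For $k\ge2$ we have
\begin{equation}\label{ng}
\nabla g_k=\chi_k+\De^n_{i_k}M+\tilde\kappa_k,\qquad\chi_k=M_{t_k-\Dn}-g_{k-1},
\end{equation}
and $\chi_k$, $\nabla\bar D_k$ are $\G_k^-$-measurable. Lemma \ref{lem2}, \eqref{sel}, optional stopping and Doob's inequality give
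\begin{equation}\label{mom}
|\bar\kappa_k|\le Cs\sqrt p,\quad\E[\tilde\kappa_k^4|\G_k^-]\le Cs^4,\quad\E[(\nabla g_{k+1})^2|\G_k^-]\le Cs^2,\quad\E[\chi_k^2]\le Cs^2 .
\end{equation}
In particular $\|\tilde\kappa\|$ and $\|\nabla g\|$ are $O_\P(s/\sqrt p)$.

\medskip
\textit{Step 2: The remainder.} By \eqref{dec}, $\rho_{i_k}=\be_0+g_k+\bar D_k+\varrho_k$, where, with $i=i_k$,
\[
\varrho_k=\bar\kappa_k-\Di M+\frac{\int_{I_i}(\si_t-\si_i^n)dW_t+\Gamma_i+\Di J+(\Di H-\eta_i\Di Z)}{\Di Z}.
\]
We claim that $\|\varrho\|=O_\P(s)$. For $\bar\kappa$ this follows from \eqref{mom}. By Lemma \ref{lem1}(i),
\begin{equation}\label{Msel}
\E\sum_{i\le n}(\Di M)^2\one_{B_i}\le Cq\le Cp .
\end{equation}
The first two terms of the numerator have second moments at most $C\Dn^2$. Even summed over all $i\le n$ they contribute only $O_\P(x)$ to $\|\varrho\|^2$. For the third term, $\E\sum_i|\Di J|\one_{B_i}/u\le Cq/u\le Cu\le C\sqrt p$. By \eqref{Hb} the last term contributes $O_\P(h^2q/u^2)=O_\P(h^2)$ to $\|\varrho\|^2$. This proves the claim.

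Since $\|\nabla\bar D\|=O_\P(1)$, the Cauchy--Schwarz inequality shows that the first sum in $V_n(u)$, without the factor $1/P$, equals
\begin{equation}\label{first}
-\sum_{k=2}^{P-1}(\nabla g_k+\nabla\bar D_k)(\nabla g_{k+1}+\nabla\bar D_{k+1})+O_\P(b_n).
\end{equation}

\medskip
\textit{Step 3: The terms involving $D$.} Let $v_i$ be the variation of $D$ over $I_i$, and $v_k'$ its variation over $(t_k,t_{k+1}]$. Then $|\nabla\bar D_{k+1}|\le v_{i_k}+v'_k$, where $\E[v_k'|\G_k]\le Cp$ and, by \eqref{sel}, $\E[v_{i_k}|\G_k^-]\le C\Dn/q=Cp$. By successive conditioning and \eqref{mom}, each of
\[
|\nabla\bar D_k||\nabla\bar D_{k+1}|,\qquad|\nabla\bar D_k||\nabla g_{k+1}|,\qquad|\nabla g_k|v_k',\qquad|\chi_k|v_{i_k}
\]
has expectation at most $Cps$. Their sums are thus $O_\P(s)$. In view of \eqref{ng} it remains to bound
\[
\sum_{k\le P}v_{i_k}|\De^n_{i_k}M+\tilde\kappa_k|\le\max_{k\le P}\big(|\De^n_{i_k}M|+|\bar\kappa_k|+|\eta_{i_k}|\big)\sum_{i\le n}v_i+\frac Cu\sum_{i\le n}v_i|\Di W| .
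\]
We have $\sum_iv_i=O_\P(1)$. The maximum is $O_\P(s+hp^{-1/8})$ by \eqref{mom}, \eqref{Msel} and $\E[\eta_{i_k}^8]\le Ch^8$. For $t\in I_i$, the conditional expectation of $|\Di W|$ given $\F_t$ is at most $|W_t-W_{(i-1)\Dn}|+C\sqrt{\Dn}$, which is predictable. Integrating against the variation of $D$ gives $\E[v_i|\Di W|]\le C\Dn^{3/2}$, so the last term is $O_\P(\sqrt x)$. Altogether, the terms in \eqref{first} which involve $\bar D$ are $O_\P(b_n+hp^{-1/8})$.

\medskip
\textit{Step 4: The main term.} By \eqref{ng},
\[
-\nabla g_k\nabla g_{k+1}=-\nabla g_k\,(M_{t_{k+1}}-M_{t_k}+\tilde\kappa_{k+1})+\tilde\kappa_k\chi_k+\tilde\kappa_k\De^n_{i_k}M+\tilde\kappa_k^2 .
\]
The first term is centred given $\G_k$ and the second is centred given $\G_k^-$. Both are martingale differences with second moments at most $Cs^4$. The sum of the third terms is $O_\P(s)$ by \eqref{Msel}. Replacing $\tilde\kappa_k^2$ by $\kappa_{i_k}^2$ changes the sum by at most $2\|\tilde\kappa\|\|\bar\kappa\|+\|\bar\kappa\|^2=O_\P(b_n)$. By Lemma \ref{lem2} and \eqref{sel}, $\kappa_{i_k}^2-w_{i_k}-h^2$ is a martingale difference with second moment at most $Cs^4$ plus a term bounded by $Cs^2\sqrt p$. Hence
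\begin{equation}\label{mainterm}
-\sum_{k=2}^{P-1}\nabla g_k\nabla g_{k+1}=Ph^2+\sum_{k=1}^Pw_{i_k}+O_\P(b_n).
\end{equation}

\medskip
\textit{Step 5: The correction.} For $i=i_k$ write
\[
\frac{\De^n_{i+1}Y-\rho_i\De^n_{i+1}Z}{\Di Z}=\phi_k+\varrho_k',\qquad\phi_k=\frac{\si_i^n\De^n_{i+1}W}{\Di Z}.
\]
Then $\varrho_k'\,\Di Z$ equals
\[
\int_{I_{i+1}}(\si_t-\si_i^n)dW_t+\int_{I_{i+1}}(\be_{t-}-\be_i^n)dZ_t+\De^n_{i+1}J+\De^n_{i+1}H+(\be_i^n-\rho_i)\De^n_{i+1}Z .
\]
The first two terms are bounded as in Step 2. Conditioning on $\F_{i\Dn}$ gives $\E[|\De^n_{i+1}J|\one_{A_i}]\le Cq\Dn$ and $\E[(\De^n_{i+1}H)^2\one_{A_i}]\le Ch^2q\Dn$, which are the bounds used there for $J$ and $H$. The contribution of the last term to $\|\varrho'\|^2$ has a compensator bounded by
\[
Cx\sum_{k\le P}(\rho_{i_k}-\be_{i_k}^n)^2=Cx\sum_{k\le P}(\tilde\kappa_k+\varrho_k+\De^n_{i_k}M)^2=O_\P(s^2),
\]
so it is $O_\P(s^2)$ by Lenglart's inequality. Thus $\|\varrho'\|=O_\P(s)$.

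Written as a sum over $i\le n-1$, the expression $\sum_{k\le P}(\phi_k^2-w_{i_k})$ is a martingale with variance at most $Cnqx^2\le Cp$. In particular $\|\phi\|=O_\P(1)$, and
\[
\sum_{k\le P}(\phi_k+\varrho_k')^2=\sum_{k\le P}w_{i_k}+O_\P(b_n).
\]
Together with \eqref{first}, Step 3 and \eqref{mainterm}, this proves \eqref{goal}. \qed

\subsubsection{Proof of Lemma \ref{lem2}}

Put $\omega=\si_i^n\Di W/\sqrt{\Dn}$. On $A_i$ we have $|\kappa_i|\le|\eta_i|+\sqrt x|\omega|$. The bound on the fourth moment follows from Lemma \ref{lem1}(i) on $B_i$, and from Lemma \ref{lem1}(ii) and the Cauchy--Schwarz inequality on $A_i\setminus B_i$.

Let $\varphi_m(z)=(u/z)^m\one_{\{|z|>u\}}$. With these functions evaluated at $\Di Z$,
\begin{align*}
\kappa_i\one_{A_i}&=h\,\frac{\eta_i}h\,\varphi_0+\sqrt x\,\omega\varphi_1,\\
(\kappa_i^2-w_i-h^2)\one_{A_i}&=h^2\Big(\frac{\eta_i^2}{h^2}-1\Big)\varphi_0+2h\sqrt x\,\frac{\omega\eta_i}h\,\varphi_1+x\big(\omega^2-|\si_i^n|^2\big)\varphi_2 .
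\end{align*}
Terms with a factor $h$ are absent if $h=0$. It is enough to show that
\begin{equation}\label{ind}
\big|\E_{i-1}[\Phi\,\varphi(\Di Z)]\big|\le Cq\sqrt p
\end{equation}
for $\varphi\in\{\varphi_0,\varphi_1,\varphi_2\}$ and for $\Phi$ equal to $\eta_i/h$, $\omega$, $\eta_i^2/h^2-1$, $\omega\eta_i/h$ or $\omega^2-|\si^n_i|^2$. Each $\Phi$ has the form $N_{i\Dn}\,g(\eta_i)$, where $N$ is a continuous martingale on $I_i$ with bounded moments, and either $\int g\,dG=0$ or $N$ starts at zero. The set $A_i\setminus B_i$ contributes at most $Cq^{3/2}\le Cq\sqrt p$ to \eqref{ind}.

On $B_i$ we replace $\Di Z$ by $z_i$, using
\[
|\varphi(z_i+R_i)-\varphi(z_i)|\le2|R_i|/u+\one_{\{||z_i|-u|\le|R_i|\}}.
\]
By Lemma \ref{lem1}(i) the first term contributes at most $Cq\sqrt x$. For the second, let $\Lambda_l$ be the set of $|z|>u/8$ with $||z|-u|\le2^l\sqrt{\Dn}$, $l\ge0$. Condition \ref{cB}(i) gives $\Dn F_t(\Lambda_l)\le C2^lq\sqrt x$. If the indicator equals one, then either $z_i\in\Lambda_0$, or $z_i\in\Lambda_l$ and $|R_i|>2^{l-1}\sqrt{\Dn}$ for some $l\ge1$. Apply H\"older's inequality with exponents $4$ and $4/3$, and then Lemma \ref{lem1}(i) to $\Phi^4$ and to $R_i^2/\Dn$. The total contribution is at most
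\[
Cq\sqrt x\sum_{l\ge0}2^l\,2^{-3l/2}\le Cq\sqrt p .
\]

Finally, optional stopping and \eqref{comp} give
\[
\E_{i-1}\big[\Phi\,\varphi(z_i)\one_{B_i}\big]=\int g\,dG\;\int_{I_i}\E_{i-1}\big[N_t\one_{\{t\le\tau_i\}}F_t(\varphi)\big]dt,
\]
where $F_t(\varphi)=\int\varphi\,dF_t$. If $\int g\,dG=0$ we are done. Otherwise $\E_{i-1}[N_t]=0$, and we may subtract $N_tF_{(i-1)\Dn}(\varphi)$ inside the expectation. The function $\varphi$ vanishes on $[-u,u]$ and has total variation at most $4$. By Condition \ref{cB}(ii), $\E_{i-1}|F_t(\varphi)-F_{(i-1)\Dn}(\varphi)|\le C\sqrt{\Dn}u^{-\al}$. As $|F_t(\varphi)|\le Cu^{-\al}$, it follows that
\[
\E_{i-1}\big[|\one_{\{t\le\tau_i\}}F_t(\varphi)-F_{(i-1)\Dn}(\varphi)|^2\big]\le Cu^{-2\al}(q+\sqrt{\Dn})\le Cu^{-2\al}p .
\]
The Cauchy--Schwarz inequality now gives \eqref{ind}. \qed

\subsection{Proof of Theorem \ref{thm1}(ii)}

Let $y_n\le y\le2\sqrt{y_n}$ and $u=\sqrt{\Dn/y}$. The inequality $y\ge y_n$ is equivalent to $\Dn\le q\sqrt y$. For $0<j-i<ny$ write
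\[
\be^n_j-\be^n_i=\Di M+\Di D+(\be_{(j-1)\Dn}-\be_{i\Dn}).
\]
We use \eqref{noco} for the first term, $\E|\Di D|\le L\Dn$ for the second and tameness for the third. After conditioning on $\F_{(j-1)\Dn}$ this gives
\[
\E\big[|\be_j^n-\be^n_i|\one_{A_i\cap A_j}\big]\le Cq\big(q\sqrt{\Dn}+\Dn+q\sqrt y\big)\le Cq^2\sqrt y .
\]
By \eqref{zeta} the same bound holds with $|\zeta_i|+|\zeta_j|$ in place of $|\be_j^n-\be^n_i|$. Summing as in \eqref{pairs}, we conclude from \eqref{dec} that
\begin{equation}\label{pairsum}
\Sigma(y)=\sum_{(i,j)\in\cP(y)}|\rho_i-\rho_j-(\eta_i-\eta_j)|\quad\text{satisfies}\quad\E[\Sigma(y)]\le C\sqrt y\,(y/y_n)^{1+\al}.
\end{equation}
By Lemma \ref{lemP}(ii) we may work on the set $\{y_n/K\le\hat d_n\le Ky_n\}$ with a large fixed $K$.

Let $h=0$. The pairs with $d_{ij}<\sqrt{y_n}$ contribute to $S_n$ at most
\[
\sqrt{K/y_n}\,\Big(\Sigma(y_n)+\sum_{l\ge1:\ 2^ly_n\le2\sqrt{y_n}}\exp(-2^{l-1}/K)\,\Sigma(2^ly_n)\Big),
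\]
and this variable has bounded expectation by \eqref{pairsum}. For the other pairs use $|\rho_i-\rho_j|\le2\sqrt{nd_{ij}}\max_l|\De^n_lY|$. The maximum is $O_\P(1)$, and the supremum of $\sqrt d\exp(-d/(Ky_n))$ over $d\ge\sqrt{y_n}$ decays faster than any power of $n$. Hence $S_n=O_\P(1)$.

Now let $h/\sqrt{y_n}\to\infty$. Then $\Sigma(Ky_n)\le h/4$ with probability tending to one. On this event a pair as in \eqref{exist} has $|\rho_i-\rho_j|\ge h/4$, and so
\[
S_n\ge\frac{h}{4\sqrt{Ky_n}}\,e^{-K^2}.
\]
The exceptional probability is arbitrarily small for large $K$ and $n$. \qed

\subsection{Proof of Theorem \ref{thm2}}

Along any sequence in $\cM_0$, Lemma \ref{lemP} and Theorem \ref{thm1} give $T_n=O_\P(1)$. Along any sequence with $\si_\eta/\eps_n\to\infty$ they give $1/T_n=O_\P(\eps_n/\si_\eta)$. For $\al\le1$ this follows from the bound on $S_n$, and for $\al\ge1$ from $V_n/\si_\eta^2\to1$ in probability. Choosing sequences which nearly attain the two suprema proves (i).

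For (ii) we construct one model in $\cM_0$ and one in $\cM_1(h_n)$ whose observations merge in total variation. From now on $h=h_n$, $u=u_n$ and $p=p_n$, and we use fresh notation for the jumps.

\medskip
\textit{Step 1: The two models.} In both, $Z$ is the symmetric pure jump L\'evy process with $F(dz)=|z|^{-1-\al}\one_{\{|z|\le1\}}dz$, $X=W^1$ and $\be_0\sim\mathcal N(0,1)$, with $Z$, $W$ and $\be_0$ independent. For convenience extend $Z$ to the whole real line. Call a jump \emph{big} if its modulus exceeds $u$. Let $\dots<\tau_0\le0<\tau_1<\cdots$ be the times of the big jumps and $z_k$ their sizes, and let $N$ be their number in $(0,1]$. These times form a Poisson process of intensity $\lambda\asymp1/p$. The remaining part $Z'$ of $Z$ is an independent centred L\'evy process.

Under the alternative, $G=\mathcal N(0,h^2)$ and $\be=\be_0+W^2$. Under the hypothesis, $\eta=0$ and
\[
\be_t=\be_0+\int_0^t\sqrt{1+2\cdot\one_{\mathcal B}(s)}\,dW^2_s,\qquad\mathcal B=\bigcup_{k\ge1}(\tau_k,\tau_k+h^2].
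\]
The set $\mathcal B$ is predictable, so both models belong to $\cM$ for large $L$. The burst of volatility after a big jump adds the variance $2h^2$ to the difference between two successive coefficients, just as two independent marks do.

\medskip
\textit{Step 2: Reduction to a matrix norm.} Identify $f\in\R^n$ with the function which equals $f_i$ on $I_i$ and vanishes outside $(0,1]$. Put $a(t)=\int_{(t,\infty)}f\,dZ$. This is a finite sum and a linear form in $f$. It is constant for $t\le0$ and zero for $t\ge1$. Integration by parts gives
\[
\sum_{i=1}^nf_i\Di Y=a(0)\be_0+\int_0^1a(t)\,d\be_t+\int_0^1f\,dW^1+\int_0^1f\,dH .
\]
Given $Z$, the increments of $Y$ are therefore centred Gaussian in both models. The variance of the above sum is $\cE(f)$ under the alternative and $\cE(f)-Q(f)$ under the hypothesis, where
\begin{align*}
\cE(f)&=\int_{-1}^\infty\big(a(t)^2+f(t)^2\big)dt+h^2\sum_tf(t)^2(\De Z_t)^2,\\
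Q(f)&=h^2\sum_tf(t)^2(\De Z_t)^2-2\int_{\mathcal B}a(t)^2dt .
\end{align*}
Let $\|Q\|$ denote the Frobenius norm of $Q$ in an $\cE$-orthonormal basis, and let $\mu_j$ be its eigenvalues there. If $\|Q\|\le\frac12$, the Kullback--Leibler divergence of the two conditional laws is $\frac12\sum_j(-\mu_j-\log(1-\mu_j))\le\frac12\|Q\|^2$. By Pinsker's inequality their total variation distance is in every case at most $\min(1,2\|Q\|)$. The law of $Z$ is the same in both models. It therefore suffices to prove
\begin{equation}\label{HS}
\|Q\|^2=O_\P\big(h^4p^{-3}+h^2(nh^2)^\al\big),
\end{equation}
since both terms tend to zero when $h=o(\eps_n)$.

We will use the following fact. If linear forms $\phi_k,\phi_k'$ and positive weights $\theta_k,\theta'_k$ satisfy $\sum\theta_k\phi_k^2\le C\cE$ and $\sum\theta_k'\phi_k'^2\le C\cE$, then for all real $\xi_k$
\begin{equation}\label{fact}
\Big\|\sum_k\xi_k\phi_k\phi_k'\Big\|^2\le C^2\sum_k\frac{\xi_k^2}{\theta_k\theta_k'} .
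\end{equation}
Indeed, the matrix of this form is the symmetric part of $U^\top\mathrm{diag}(\xi_k/\sqrt{\theta_k\theta_k'})\,U'$, where $U$ and $U'$ have operator norms at most $\sqrt C$.

\medskip
\textit{Step 3: An energy inequality.} One may think of $a$ as a current along a wire and of $\cE$ as its energy, in the spirit of \cite{ds}. The $k$th big jump drains the current $c_k$ through a resistance $r_k$, where
\[
c_k=a(\tau_k-)-a(\tau_k)=f(\tau_k)z_k,\qquad r_k=\Dn/z_k^2+h^2 .
\]
We work on the event that $\tau_0>-\frac12$, that $N\ge1$, and that no $I_i$, $1\le i\le n$, contains three big jumps. Its probability tends to one, since $n(\Dn/p)^3\to0$. On this event the measure
\[
\mathfrak m(dt)=\big(a(t)^2+f(t)^2\big)\one_{\{t\ge-1\}}dt+\sum_kr_kc_k^2\,\de_{\tau_k}(dt)
\]
has total mass at most $3\cE(f)$.

Let $e_k=[\tau_k,\tau_{k+1})$ be the $k$th gap, $g_k$ its length, and $\cW_k=[\tau_k-p,\tau_{k+1}+p]$. Let $m_k\ge2$ be the number of big jumps in $[\tau_k-4p,\tau_{k+1}+4p]$. For an interval $I$, cut $I$ at all grid points and big jumps, and let $\pi(I)$ be $\Dn^{-1}$ times the sum of the squared oscillations of $Z'$ over the closures of the pieces. Put $\pi_k=\pi(e_k)\le\Pi_k=\pi(\cW_k)$. Within a gap $a$ moves only through $Z'$, and each $I_i$ meets at most three gaps. The Cauchy--Schwarz inequality therefore gives
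\begin{equation}\label{osc}
\sum_{k=0}^N\frac{\mathrm{osc}(a,e_k)^2}{\pi_k}\le3\cE(f),\qquad
\Big(\sum_l\mathrm{osc}(a,e_l\cap\cW_k)\Big)^2\le3\,\Pi_k\,\mathfrak m(\cW_k'),
\end{equation}
where $\cW_k'=[\tau_k-2p,\tau_{k+1}+2p]$. Define
\begin{gather*}
\ell_k=\min\{r_j+r_l+\tau_l-\tau_j:\ j\le k<l,\ \tau_j,\tau_l\in\cW_k\},\\
\theta_k=m_k^{-3}\min(p,\,1/\Pi_k,\,\ell_k).
\end{gather*}
We claim that
\begin{equation}\label{energy}
\sum_{k=0}^N\theta_k\sup_{t\in e_k}a(t)^2\le C\cE(f).
\end{equation}

Take $t\in e_k$ with $A=|a(t)|>0$. If the oscillations of $a$ over the gaps within $\cW_k$ add up to at least $A/4$, then $\mathfrak m(\cW_k')\ge A^2/(48\Pi_k)$ by \eqref{osc}. Otherwise, move from $t$ to the left and to the right inside $\cW_k$, each time until the first big jump with $|c_j|\ge A/(4m_k)$. Along the way $|a|\ge A/2$. If there is no such jump on one of the two sides, then $\mathfrak m(\cW_k)\ge pA^2/4$. If there is one on each side, then $\mathfrak m(\cW_k)\ge\ell_kA^2/(16m_k^2)$. In all cases
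\[
\theta_kA^2\le48\,\mathfrak m(\cW_k')/m_k .
\]
Consider a point with exactly $m$ big jumps within distance $2p$. It lies in at most $m+1$ of the windows $\cW_k'$, and $m_k\ge\max(m,2)$ for each of them. So $\sum_k\mathfrak m(\cW_k')/m_k\le2\,\mathfrak m(\R)$, and \eqref{energy} follows.

\medskip
\textit{Step 4: The cancellation.} Put $a_k^-=a(\tau_k-)$, $a_k^+=a(\tau_k)$ and $\mathcal B_k=\mathcal B\cap e_k$. For $k\ge1$, up to its endpoints, $\mathcal B_k$ is the initial piece of $e_k$ of length $\min(h^2,g_k)$. Let $q_i=\sum_{t\in I_i}(\De Z_t')^2$. Expanding $c_k^2=(a_k^--a_k^+)^2$ and using $a^-_{N+1}=0$, we find $Q=Q_1+\dots+Q_5$ with
\begin{gather*}
Q_1=h^2\sum_{i=1}^nq_if_i^2,\qquad Q_2=h^2(a_1^-)^2,\qquad Q_3=-2h^2\sum_{k=1}^Na_k^-a_k^+,\\
Q_4=\sum_{k=1}^N\Big(h^2\big((a^-_{k+1})^2-(a_k^+)^2\big)-2\int_{\mathcal B_k}\big(a(t)^2-(a_k^+)^2\big)dt\Big),\\
Q_5=2\sum_{k=1}^N\max(h^2-g_k,0)\,(a_k^+)^2 .
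\end{gather*}
The bursts have cancelled the squares $(a_k^+)^2$, except on gaps shorter than $h^2$.

We apply \eqref{fact}, with the weights provided by $\Dn\sum f_i^2\le\cE(f)$, \eqref{osc} and \eqref{energy}. In $Q_4$, factor each difference of squares into a difference and a sum, and write the integrals as an average over a common relative position in the sets $\mathcal B_k$. The result is
\begin{gather*}
\|Q_1\|^2\le\frac{h^4}{\Dn^2}\sum_{i=1}^nq_i^2,\qquad\|Q_2\|^2\le\frac{Ch^4}{\theta_0^2},\qquad\|Q_3\|^2+\|Q_4\|^2+\|Q_5\|^2\le Ch^4\sum_{k=1}^N\Xi_k,\\
\Xi_k=\frac1{\theta_{k-1}\theta_k}+\frac{\pi_k}{\theta_k}+\frac{\one_{\{g_k<h^2\}}}{\theta_k^2}.
\end{gather*}

\medskip
\textit{Step 5: Expectations.} We have $\E[q_i^2]\le C(\Dn u^{4-\al}+\Dn^2u^{4-2\al})\le C\Dn u^{4-\al}$. As $u^{4-\al}/\Dn^2=p^{-3}$, it follows that $\E\|Q_1\|^2\le Ch^4p^{-3}$.

By Doob's inequality, the oscillation of $Z'$ over a piece of length $\de\le\Dn$ has second moment at most $C\de u^{2-\al}$ and fourth moment at most $C\de u^{4-\al}$. Different pieces are independent. Writing $\E'$ for the expectation given all big jumps, we obtain
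\begin{equation}\label{Pi}
\E'[\pi_k]\le Cg_kp^{-2},\qquad\E'[\Pi_k^2]\le Cp^{-2}(2+g_k/p)^2 .
\end{equation}
Also $1/\theta_k\le m_k^3(1/p+\Pi_k+1/\ell_k)$ and $\ell_k\ge g_k$. In particular $1/\theta_0=O_\P(1/p)$, so that $\|Q_2\|^2=O_\P(h^4p^{-2})$. With $\Theta_k=m_{k-1}+m_k+(g_{k-1}+g_k)/p$, the bounds \eqref{Pi} give
\[
\E'[\Xi_k]\le C\Theta_k^8\Big(\frac1p+\frac1{\ell_{k-1}}\Big)\Big(\frac1p+\frac1{\ell_k}\Big)+Cm_k^6\,\frac{\one_{\{g_k<h^2\}}}{\ell_k^2}.
\]

Let $\gamma=\al/8$ and $\omega_j=1+(p/g_j)^{1-\gamma}$. Let $r_k^*$ be the minimum of $p$ and of all $r_j$ with $\tau_j\in\cW_{k-1}\cup\cW_k$. For $j\in\{k-1,k\}$ we have $\ell_j\ge g_j+r_k^*\ge g_j^{1-\gamma}(r_k^*)^\gamma$. Moreover, either the pair $(k,k+1)$ attains the minimum in $\ell_k$, and then $\ell_k^2\ge r_kr_{k+1}$, or the minimising pair also spans a neighbouring gap, and then $\ell_k\ge g_{k\pm1}^{1-\gamma}(r_k^*)^\gamma$ for one of the signs. Consequently
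\begin{equation}\label{Xi}
\E'[\Xi_k]\le Cp^{-2}\,\Theta_k^8\,\omega_{k-1}\omega_k\omega_{k+1}\Big(\frac p{r_k^*}\Big)^{2\gamma}+Cm_k^6\,\frac{\one_{\{g_k<h^2\}}}{r_kr_{k+1}} .
\end{equation}

By the Campbell--Mecke formula, the expected sum of the right hand side over $1\le k\le N$ is $\lambda$ times its expectation at a typical big jump. Seen from such a jump, the gaps are i.i.d.\ exponential with mean $1/\lambda\asymp p$, and the sizes are i.i.d.\ and independent of the gaps. The remaining expectations refer to this law.

We have $(p/r_j)^{2\gamma}\le|z_j/u|^{\al/2}$, which has bounded mean. So the mean of $(p/r_k^*)^{2\gamma}$ given the gaps is at most $C\Theta_k$. All moments of $\Theta_k$ are bounded, and the $\omega_j$ are independent with bounded moments of order $1+\gamma$. By H\"older's inequality the first term in \eqref{Xi} has mean at most $Cp^{-2}$.

In the second term $m_k-2$ is Poisson with mean $8p\lambda$ and independent of $g_k$. Furthermore $\P(g_k<h^2)\le\lambda h^2$ and
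\[
\E\Big[\frac{h^2}{r_j}\Big]\le\frac1\lambda\int\min(1,nh^2z^2)\,F(dz)\le\frac C\lambda(nh^2)^{\al/2}.
\]
Altogether,
\[
h^4\,\E\sum_{k=1}^N\Xi_k\le C\lambda h^4p^{-2}+C\lambda\cdot\lambda h^2\cdot\lambda^{-2}(nh^2)^\al\le C\big(h^4p^{-3}+h^2(nh^2)^\al\big).
\]
This proves \eqref{HS}, and with it the theorem. \qed

\end{document}
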